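# The exact range of alternated inertia in the relaxed CQ method for split feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much inertia is allowed in the alternated inertial relaxed CQ method of Shehu and Gibali. We consider consistent split feasibility problems in Hilbert spaces, given by convex functions that are Lipschitz on bounded sets. Let $\mu\in(0,1)$ be the line search constant. A prescribed sequence of nonnegative inertial factors $\theta_n$ gives weak convergence on all such problems if and only if $\limsup_n\theta_{2n+1}\le1-\mu$. We also find the exact threshold as a function of $\mu$ and $\gamma\|A\|^2$, where $\gamma$ is the initial step size and $A$ is the linear operator. It equals $1$ precisely when $\gamma\|A\|^2\le1$. Under Slater's condition the convergence is linear up to and including the threshold. Above the threshold, the iterates are unbounded on some planar problem that satisfies Slater's condition.

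**Keywords** Alternated inertia · CQ methods · Split feasibility problems · Extragradient step · Sharp parameter range

## 1 Introduction

The Split Convex Feasibility Problem (SCFP), which goes back to Censor and Elfving [6], is to

$$\text{find } x\in C \text{ such that } Ax\in Q. \tag{1}$$

Here $A:H_1\to H_2$ is a nonzero bounded linear operator between real Hilbert spaces, and $C\subseteq H_1$, $Q\subseteq H_2$ are nonempty closed convex sets. We write $S$ for its solution set. A well-known application is treatment planning in radiation therapy [5].

The basic solver for (1) is Byrne's CQ method [3],

$$x_{n+1}=P_C\big(x_n-\lambda A^*(I-P_Q)Ax_n\big),\qquad 0<\lambda<2/\|A\|^2 .$$

It needs two exact projections and a bound on $\|A\|$. Yang [19], following Fukushima [8], replaced $C$ and $Q$ by half-spaces. Qu and Xiu [14] avoided $\|A\|$ by combining an extragradient step [11] with an Armijo search, which has an initial step size $\gamma>0$ and an acceptance constant $\mu\in(0,1)$; see also [9].

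Inertial CQ methods, such as those of [7], apply the basic step at the extrapolated point $x_n+\theta_n(x_n-x_{n-1})$. The distance to a solution then need not decrease. Mu and Peng [13] proposed to extrapolate only at every second iteration, which preserves the monotonicity of the even iterates; see also [10, 12]. Shehu and Gibali [17, Theorem 3.3] applied this idea to the Qu–Xiu method and proved convergence in Euclidean spaces under the condition

$$0\le\theta_n\le\theta<\frac{1-\mu}{1+\mu}. \tag{2}$$

Later papers studied variants of this scheme. Shehu, Dong and Liu [16] obtained linear convergence under bounded linear regularity, Abubakar et al. [1] gave a strongly convergent variant, and Tan, Qin and Wang [18] used non-monotone adaptive step sizes in Hilbert spaces. To our knowledge, the true range of inertia for the method of [17] has not been determined.

We determine this range without changing the iteration. Suppose that $S\ne\emptyset$, that $\theta_n\ge0$, and that $C$ and $Q$ are level sets of convex functions that are Lipschitz on bounded sets. Put $\kappa=\gamma\|A\|^2$. The results are as follows.

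- A prescribed sequence $\{\theta_n\}$ gives weak convergence on every such problem **if and only if** $\limsup_n\theta_{2n+1}\le1-\mu$ (Theorem 3.9).
- For a given $\kappa$, the exact threshold is the number $\Theta(\mu,\kappa)\in(1-\mu,1]$ defined in (7). The method converges weakly if $\sum_n(\theta_{2n+1}-\Theta)_+<\infty$, and linearly if Slater's condition also holds (Theorem 3.5). If $\limsup_n\theta_{2n+1}>\Theta$, it is unbounded on a planar problem that satisfies Slater's condition (Theorem 3.8).
- If $C=H_1$, the exact range of constant factors that work for every $A$ and $Q$ is $[0,\Theta_0]$, with an explicit $\Theta_0\ge7$ (Theorem 3.5 and Example 4.2).

For instance, the experiments in [17] use $\mu=1/2$, for which (2) allows constant factors in $[0,1/3)$. The exact range is $[0,1/2]$ over all problems, $[0,1]$ over problems with $\kappa\le1$, and $[0,7]$ over problems with $C=H_1$.

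Section 2 collects basic facts and defines the threshold. Section 3 states the method and proves convergence and necessity. Section 4 contains two explicit examples, and Sect. 5 concludes.

## 2 Preliminaries

We write $t_+=\max\{t,0\}$. For a nonempty closed convex set $D$, the metric projection $P_D$ satisfies

$$\langle x-P_Dx,\;P_Dx-y\rangle\ge0\qquad\forall y\in D. \tag{3}$$

Both $T=P_D$ and $T=I-P_D$ are *firmly nonexpansive*, that is, $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$; see [2]. The function $f(x)=\frac12\|(I-P_D)Ax\|^2$ has gradient $\nabla f(x)=A^*(I-P_D)Ax$. Firm nonexpansiveness of $I-P_D$ gives

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|A\|^{-2}\|\nabla f(x)-\nabla f(y)\|^2. \tag{4}$$

In particular, $\nabla f$ is $\|A\|^2$-Lipschitz. We also use the identity

$$\|(1+\theta)x-\theta y\|^2=(1+\theta)\|x\|^2-\theta\|y\|^2+\theta(1+\theta)\|x-y\|^2. \tag{5}$$

**Lemma 2.1** (Opial's lemma, see [2]) *Let $S\neq\emptyset$. Suppose that $\lim_n\|u_n-z\|$ exists and is finite for every $z\in S$, and that every weak sequential cluster point of $\{u_n\}$ lies in $S$. Then $\{u_n\}$ converges weakly to a point of $S$.*

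We now define the threshold. For $\mu\in(0,1)$ and $\kappa>0$, call a triple $(\delta,s,d)\in(0,1]\times(0,1)\times(0,\infty)$ *feasible* if

$$\delta^2\le\mu^2\big(d^2+(1-\delta)^2s\big),\qquad d\sqrt{1-s}\ge(1-\delta)s+\frac{\delta}{\kappa}. \tag{6}$$

Set

$$\Theta(\mu,\kappa):=\inf\left\{1-\frac{2(\delta s-1/\kappa)}{d^2+s}\;:\;(\delta,s,d)\text{ feasible}\right\}. \tag{7}$$

The proof of Lemma 3.3 shows how such a triple describes one step of the method.

**Lemma 2.2** *The threshold has the following properties.*

(i) *If $\kappa\le1$, then $\Theta(\mu,\kappa)=1$.*

(ii) *If $\kappa>1$, then $1-\mu+\mu/\kappa\le\Theta(\mu,\kappa)<1$.*

(iii) *$\Theta(\mu,\kappa)\to1-\mu$ as $\kappa\to\infty$.*

(iv) *If $\kappa>1$ and $h=\sqrt\kappa-1$, then $\Theta(\mu,\kappa)\ge\frac{1-h^2}{1+h^2}$, with equality when $\kappa h\le\mu^2$.*

*Proof* For fixed $\delta$ and $s$, every sufficiently large $d$ is feasible. Hence $\Theta\le1$. If $\kappa\le1$, then $\delta s<1/\kappa$ for every triple, which proves (i).

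(ii) Taking $\delta=1$, $s>1/\kappa$ and $d$ large gives $\Theta<1$. For a feasible triple, the second inequality in (6) gives $(1-\delta)^2s^2\le d^2(1-s)$. Multiplying the first one by $s$, we obtain $\delta^2s\le\mu^2d^2$. Therefore
$$2\delta s\le2\mu d\sqrt s\le\mu(d^2+s).$$
Since $\delta s-1/\kappa\le(1-1/\kappa)\delta s$, the lower bound follows.

(iii) Take
$$\delta=\mu,\qquad s=\frac1{1+(1-\mu)^2},\qquad d=\sqrt s+\frac{\mu}{\kappa\sqrt{1-s}}.$$
This triple is feasible because $s+(1-\mu)^2s=1$ and $\sqrt{s(1-s)}=(1-\mu)s$. Its value in (7) tends to $1-\mu$. Now use (ii).

(iv) It suffices to consider triples with $\delta s>1/\kappa$. Then $s>1/\kappa$, so (6) gives $d^2\ge\kappa^{-2}/(1-s)$. Hence
$$\frac{\delta s-1/\kappa}{d^2+s}\le\frac{(s-1/\kappa)(1-s)}{\kappa^{-2}+s(1-s)}\le\frac{h^2}{1+h^2}.$$
The last step follows from the identity
$$h^2\big(\kappa^{-2}+s(1-s)\big)-(1+h^2)(s-1/\kappa)(1-s)=(1-s-h/\kappa)^2.$$
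Equality holds throughout for $\delta=1$, $s=1-h/\kappa$ and $d^2=1/(\kappa h)$. This triple is feasible when $\kappa h\le\mu^2$. □

## 3 The algorithm

The following assumptions are in force throughout.

**(A1)** $C=\{x:c(x)\le0\}$ and $Q=\{y:q(y)\le0\}$, where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and Lipschitz on bounded sets.

**(A2)** $S\ne\emptyset$.

By (A1), $c$ and $q$ are weakly lower semicontinuous, and their subdifferentials are nonempty and bounded on bounded sets. In finite dimensions the Lipschitz requirement is automatic, so the setting of [17] is included. We say that *Slater's condition* holds if $c(\hat z)<0$ and $q(A\hat z)<0$ for some $\hat z$.

Given $w_n$, choose $\xi_n\in\partial c(w_n)$ and $\zeta_n\in\partial q(Aw_n)$, and put

$$C_n=\{x:c(w_n)+\langle\xi_n,x-w_n\rangle\le0\},\qquad Q_n=\{y:q(Aw_n)+\langle\zeta_n,y-Aw_n\rangle\le0\}.$$

Each of these sets is a half-space or the whole space, and $C\subseteq C_n$, $Q\subseteq Q_n$. Let $f_n(x)=\frac12\|(I-P_{Q_n})Ax\|^2$.

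---

**Algorithm 1** (the method of [17], without the restriction (2))

1. Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_0,x_1\in H_1$. Set $n=1$.
2. With an inertial factor $\theta_n\ge0$, put
$$w_n=\begin{cases}x_n,& n\text{ even},\\ x_n+\theta_n(x_n-x_{n-1}),& n\text{ odd}.\end{cases}$$
3. Let $\tau_n$ be the largest number in $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $\bar x_n=P_{C_n}(w_n-\tau_n\nabla f_n(w_n))$ satisfies
$$\tau_n\|\nabla f_n(w_n)-\nabla f_n(\bar x_n)\|\le\mu\|w_n-\bar x_n\|. \tag{8}$$
4. Put $x_{n+1}=P_{C_n}(w_n-\tau_n\nabla f_n(\bar x_n))$.
5. Increase $n$ by one and return to Step 2.

---

**Remark 3.1** (a) Since $\nabla f_n$ is $\|A\|^2$-Lipschitz, the search terminates, and
$$\underline\tau:=\min\{\gamma,\mu l/\|A\|^2\}\le\tau_n\le\gamma.$$

(b) We write $\kappa=\gamma\|A\|^2$ and $r_n=(I-P_{Q_n})A\bar x_n$. We also use the number

$$\rho_n:=1+\frac{2\tau_n\langle r_n,\;Ax_{n+1}-P_{Q_n}A\bar x_n\rangle}{\|x_{n+1}-w_n\|^2}, \tag{9}$$

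with $\rho_n:=1$ if $x_{n+1}=w_n$. It can be computed before $\theta_{n+1}$ is chosen, and it does not involve $\|A\|$.

### 3.1 Convergence analysis

Call a number $\alpha\ge0$ *admissible at step $n$* if

$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2-\alpha\|x_{n+1}-w_n\|^2\qquad\forall z\in S. \tag{10}$$

This is the inequality that defines strongly quasi-nonexpansive maps [4]. In these terms, the proof in [17] shows that $(1-\mu)/(1+\mu)$ is admissible. Part (i) of the next lemma is the known estimate behind that proof [14, 17], and part (ii) is the first improvement.

**Lemma 3.2** (i) *For all $n$ and all $z\in S$, we have $\|x_{n+1}-w_n\|\le(1+\mu)\|w_n-\bar x_n\|$ and*

$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2-(1-\mu^2)\|w_n-\bar x_n\|^2-2\underline\tau\|r_n\|^2. \tag{11}$$

(ii) *The number $1-\mu+\eta$ is admissible at every step, where $\eta=\frac\mu8\min\{1,2\mu(1-\mu)/\kappa\}>0$.*

*Proof* Put
$$a=w_n-\bar x_n,\quad b=\bar x_n-x_{n+1},\quad g=\tau_n\nabla f_n(w_n),\quad h=\tau_n\nabla f_n(\bar x_n),\quad e=h-g.$$
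Firm nonexpansiveness of $P_{C_n}$, the rule (8) and inequality (4) give, respectively,

$$\|b\|^2\le\langle e,b\rangle,\qquad\|e\|\le\mu\|a\|,\qquad-\langle e,a\rangle\ge\|e\|^2/\kappa. \tag{12}$$

Thus $\|b\|\le\mu\|a\|$, which proves the first assertion.

Let $\Delta=\|w_n-z\|^2-\|x_{n+1}-z\|^2$. Since $z\in C_n$, (3) yields

$$\Delta=\|a+b\|^2+2\langle w_n-x_{n+1},x_{n+1}-z\rangle\ge\|a+b\|^2+2\langle h,x_{n+1}-z\rangle. \tag{13}$$

Since $Az\in Q_n$ and $x_{n+1}\in C_n$, it also yields

$$\langle h,\bar x_n-z\rangle=\tau_n\langle r_n,A\bar x_n-Az\rangle\ge\tau_n\|r_n\|^2,\qquad\langle g,b\rangle\le\langle a,b\rangle. \tag{14}$$

Writing $x_{n+1}-z=(\bar x_n-z)-b$ and $h=g+e$, we obtain

$$\Delta\ge\|a\|^2+\|b\|^2-2\langle e,b\rangle+2\tau_n\|r_n\|^2. \tag{15}$$

Now (11) follows from $\|b\|^2-2\langle e,b\rangle\ge-\|e\|^2\ge-\mu^2\|a\|^2$.

For (ii), put $\sigma=1-\mu$, $N=1+\sigma^2$ and
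$$E=\|a\|^2+\|b\|^2-2\langle e,b\rangle-\sigma\|a+b\|^2.$$
Expanding both sides and using $N-2\sigma=\mu^2$ verifies the identity

$$\mu NE=\|Nb-\mu\sigma a-e\|^2+2N\sigma\big(\langle e,b\rangle-\|b\|^2\big)+\big(\mu^2\|a\|^2-\|e\|^2\big)-2\mu\sigma\langle e,a\rangle .$$

By (12),
$$\mu NE\ge\big(\mu^2\|a\|^2-\|e\|^2\big)+\frac{2\mu\sigma}{\kappa}\|e\|^2\ge\min\{1,2\mu\sigma/\kappa\}\,\mu^2\|a\|^2.$$
Since $N\le2$ and $\|a+b\|\le2\|a\|$, we get $E\ge\eta\|a+b\|^2$. Together with (15), this proves (ii). □

The next lemma uses the fact that the relaxed sets are half-spaces. Put

$$\bar\mu=\min\{\mu,1/2\},\qquad\Theta_0=\frac{2}{\bar\mu(1-\bar\mu)}-1\ \ge 7. \tag{16}$$

**Lemma 3.3** *The number $\rho_n$ is admissible at step $n$, and $\rho_n\ge\Theta(\mu,\kappa)$. If $C=H_1$, then $\Theta_0$ is admissible at every step.*

*Proof* We keep the notation of the previous proof. If $x_{n+1}=w_n$, every $\alpha\ge0$ is admissible and $\rho_n=1\ge\Theta$. So assume $x_{n+1}\ne w_n$. By (3),
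$$\langle h,x_{n+1}-z\rangle=\tau_n\langle r_n,Ax_{n+1}-Az\rangle\ge\tau_n\langle r_n,Ax_{n+1}-P_{Q_n}A\bar x_n\rangle.$$
Hence (13) gives (10) with $\alpha=\rho_n$. It remains to bound $\rho_n$ from below.

If $r_n=0$, then $\rho_n=1\ge\Theta$. This case does not arise when $C=H_1$, since it would force $x_{n+1}=w_n$.

Let $r_n\ne0$. Then $Q_n$ is a half-space with outer normal $r_n$, and $A^*r_n\ne0$ by (14). Define
$$u=\frac{A^*r_n}{\|A^*r_n\|},\qquad\phi(x)=\frac{\langle r_n,Ax-P_{Q_n}A\bar x_n\rangle}{\|A^*r_n\|},\qquad t=\frac{\tau_n\|A^*r_n\|^2}{\|r_n\|^2}\in(0,\kappa].$$
The function $\phi$ is affine with gradient $u$, and $\tau_n\nabla f_n(x)=t\phi(x)_+u$ for all $x$. With $\lambda=t\phi(\bar x_n)=\tau_n\|A^*r_n\|>0$, we have

$$h=\lambda u,\qquad\rho_n=1+\frac{2\lambda\phi(x_{n+1})}{\|a+b\|^2}. \tag{17}$$

*The bound $\rho_n\ge\Theta$.* Since $\Theta\le1$, we may assume $\phi(x_{n+1})<0$. Then $\langle u,b\rangle>0$, so $b\ne0$. Write $g=(1-\delta)\lambda u$ with $\delta\le1$. Then $e=\delta\lambda u$, and the first inequality in (12) gives $\delta>0$. Moreover,

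$$\langle u,a\rangle\le\phi(w_n)_+-\phi(\bar x_n)=-\delta\lambda/t\le-\delta\lambda/\kappa. \tag{18}$$

Thus the vector $a-g=(w_n-g)-P_{C_n}(w_n-g)$ has a negative inner product with $u$. It follows that $w_n-g\notin C_n$, and that $C_n$ is a half-space whose outer unit normal $v$ satisfies $\langle u,v\rangle<0$. The point $w_n-h=w_n-g-\delta\lambda u$ then also lies outside $C_n$. So $\bar x_n$ and $x_{n+1}$ are the projections of $w_n-g$ and $w_n-h$ onto the boundary hyperplane of $C_n$.

Put $u'=u-\langle u,v\rangle v$, $s=\|u'\|^2$ and $d=\langle a,v\rangle/\lambda$. Then
$$\langle u,v\rangle=-\sqrt{1-s},\qquad a=\lambda\big(dv+(1-\delta)u'\big),\qquad b=\lambda\delta u'.$$
In particular, $0<s<1$. The inequalities $\|e\|\le\mu\|a\|$ and (18) become the two inequalities in (6), and the second of these forces $d>0$. So $(\delta,s,d)$ is feasible. Finally,
$$\|a+b\|^2=\lambda^2(d^2+s),\qquad\phi(x_{n+1})=\phi(\bar x_n)-\langle u,b\rangle\ge\lambda(1/\kappa-\delta s).$$
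By (17) and (7), $\rho_n\ge\Theta$.

*The case $C=H_1$.* Here $\bar x_n=w_n-t\phi(w_n)_+u$. Since $\phi(\bar x_n)>0$, we have $\phi(w_n)>0$ and $\phi(\bar x_n)=(1-t)\phi(w_n)$. The rule (8) becomes $t\le\mu$. Also $\lambda=t(1-t)\phi(w_n)$ and $x_{n+1}=w_n-\lambda u$. Hence (17) gives
$$\rho_n=\frac2{t(1-t)}-1\ge\Theta_0. \qquad\square$$

We now pass from admissibility to convergence. As Iutzeler and Hendrickx [10] observed, alternated inertia is a form of alternated relaxation. It is enough that the relaxed step does not increase the distance to a solution, because the following step supplies the decrease.

**Lemma 3.4** *Let $\alpha_n$ be admissible at step $2n$, put $\varepsilon_n=(\theta_{2n+1}-\alpha_n)_+$, and suppose that $\sum_n\varepsilon_n<\infty$. Then*

$$\|x_{2n+2}-z\|\le\|w_{2n+1}-z\|\le(1+2\varepsilon_n)\|x_{2n}-z\|\qquad\forall z\in S,\ n\ge1, \tag{19}$$

*and $\{x_n\}$ converges weakly to a point $x^*\in S$. Under Slater's condition, $\|x_n-x^*\|=O(\varrho^n)$ for some $\varrho\in(0,1)$.*

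*Proof* Let $\theta'=\min\{\theta_{2n+1},\alpha_n\}$ and $w'=x_{2n+1}+\theta'(x_{2n+1}-x_{2n})$. Since $w_{2n}=x_{2n}$, (5) and (10) give
$$\|w'-z\|^2\le\|x_{2n}-z\|^2-(1+\theta')(\alpha_n-\theta')\|x_{2n+1}-x_{2n}\|^2\le\|x_{2n}-z\|^2.$$
By (10) we also have $\|x_{2n+1}-z\|\le\|x_{2n}-z\|$. Therefore
$$\|w_{2n+1}-w'\|=\varepsilon_n\|x_{2n+1}-x_{2n}\|\le2\varepsilon_n\|x_{2n}-z\|.$$
These estimates and (11) prove (19).

The product $\Pi=\prod_n(1+2\varepsilon_n)$ is finite. By (19), $\|x_{2n}-z\|$ converges, and $\|w_{2n+1}-z\|$ has the same limit. Lemma 3.2(i) then shows that, along odd indices $m$,
$$w_m-\bar x_m\to0,\qquad r_m\to0,\qquad x_{m+1}-w_m\to0.$$
By (A1), the norms $\|\xi_m\|$ and $\|\zeta_m\|$ are bounded by some $M$. Since $\bar x_m\in C_m$ and $P_{Q_m}A\bar x_m\in Q_m$,

$$c(w_m)\le M\|w_m-\bar x_m\|,\qquad q(Aw_m)\le M\big(\|A\|\|w_m-\bar x_m\|+\|r_m\|\big). \tag{20}$$

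By weak lower semicontinuity, every weak sequential cluster point of $\{w_{2n+1}\}$, and hence of $\{x_{2n}\}$, lies in $S$. Lemma 2.1 gives $x_{2n}\rightharpoonup x^*\in S$, and so $w_{2n+1}\rightharpoonup x^*$. Because $\theta_{2n+1}\ge0$, the point $x_{2n+1}$ is a convex combination of $x_{2n}$ and $w_{2n+1}$. Hence $x_n\rightharpoonup x^*$.

Now let $\hat z$ be a Slater point and put $F=\max\{c,q\circ A\}$. If $F(w)>0$, convexity shows that
$$w+\frac{F(w)}{F(w)+|F(\hat z)|}(\hat z-w)\in S.$$
This gives Robinson's error bound [15],
$$\operatorname{dist}(w,S)\le F(w)_+\|w-\hat z\|/|F(\hat z)|.$$
By (20) and boundedness, there is $\omega\in(0,1)$ such that, for all odd $m$,
$$\omega\operatorname{dist}(w_m,S)^2\le(1-\mu^2)\|w_m-\bar x_m\|^2+2\underline\tau\|r_m\|^2.$$
Put $D_n=\operatorname{dist}(x_{2n},S)$. Using (11) with $z=P_Sw_{2n+1}$, and then (19), we get
$$D_{n+1}\le\sqrt{1-\omega}\,(1+2\varepsilon_n)D_n.$$
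Thus $D_n\le\Pi(1-\omega)^{(n-1)/2}D_1$. For every $k\ge2n$ we have $\|x_k-P_Sx_{2n}\|\le\Pi D_n$, and the weak limit $x^*$ obeys the same bound. So $\|x_k-x^*\|\le2\Pi D_n$ for $k\ge2n$, which proves the rate. □

**Theorem 3.5** *Assume (A1) and (A2), and let $\{x_n\}$ be generated by Algorithm 1. Suppose that one of the following conditions holds:*

(a) $\limsup_n\theta_{2n+1}\le1-\mu$;

(b) $\sum_n\big(\theta_{2n+1}-\Theta(\mu,\gamma\|A\|^2)\big)_+<\infty$;

(c) $\sum_n(\theta_{2n+1}-\rho_{2n})_+<\infty$;

(d) *$C=H_1$ and $\sum_n(\theta_{2n+1}-\Theta_0)_+<\infty$.*

*Then $\{x_n\}$ converges weakly to a point $x^*\in S$. If Slater's condition also holds, then $\|x_n-x^*\|=O(\varrho^n)$ for some $\varrho\in(0,1)$.*

*Proof* We apply Lemma 3.4. In case (a), take $\alpha_n=1-\mu+\eta$ from Lemma 3.2(ii). Then only finitely many $\varepsilon_n$ are nonzero. In cases (b), (c) and (d), take $\alpha_n=\Theta$, $\rho_{2n}$ and $\Theta_0$, respectively, and use Lemma 3.3. □

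**Remark 3.6** (a) If all terms of the series in (b), (c) or (d) vanish, then $\{x_{2n}\}_{n\ge1}$ is Fejér monotone with respect to $S$, by (19). So the monotonicity proved in [17, Lemma 3.2] persists up to and including the threshold.

(b) Condition (c) allows the adaptive choice $\theta_{2n+1}=\rho_{2n}$. This choice needs no knowledge of $\|A\|$ and is never smaller than $\Theta(\mu,\kappa)$.

(c) Lemmas 3.2 and 3.4 do not use the half-space structure. Hence case (a) remains valid if $C_n$ is replaced by any closed convex set between $C$ and $C_n$, and $Q_n$ by any closed convex set between $Q$ and $Q_n$. This includes exact projections. ◇

### 3.2 Necessity of the conditions

We now show that the method can diverge as soon as $\limsup_n\theta_{2n+1}>\Theta$. One expanding step is not enough for this. The large factors may occur arbitrarily rarely, and all the half-spaces must come from a single pair of convex functions.

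Fix $\gamma,l,\mu$ and $\kappa>0$. Let $H_1=H_2=\mathbb R^2$ and $A=\sqrt{\kappa/\gamma}\,I$. We say that a pair $(K,L)$ of closed half-planes *moves $w$ to $y$* if $w\notin K\cup L$ and Steps 3 and 4, run with $w_n=w$, $C_n=K$ and $Q_n=AL$, return $x_{n+1}=y$. In this situation $\gamma\nabla f_n=\kappa(I-P_L)$. We need two facts.

**(F1)** If $(K,L)$ moves $w$ to $y$ and $T$ is a similarity of the plane, then $(TK,TL)$ moves $Tw$ to $Ty$. Indeed, $T$ carries projections to projections and scales both sides of (8) equally.

**(F2)** If $w\notin K$, then $(K,K)$ moves $w$ to $P_Kw$. Indeed, $\bar x_n\in K$ gives $\nabla f_n(\bar x_n)=0$, whichever step size is accepted.

**Lemma 3.7** *Let $\Theta(\mu,\kappa)<\bar\theta<\infty$. There are linearly independent unit vectors $e_0,e_1$, a number $R>1$, and a pair $(K,L)$ that moves $e_0$ to a point $y$, such that*
$$y+\bar\theta(y-e_0)=Re_1\qquad\text{and}\qquad 0,\ Re_1\in\operatorname{int}(K\cap L).$$

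*Proof* It suffices to find a pair $(K,L)$ moving some $w$ to some $y$, and a point $z\in K\cap L$, such that

$$w':=y+\bar\theta(y-w)\in\operatorname{int}(K\cap L),\qquad\|w'-z\|>\|w-z\|. \tag{21}$$

Indeed, a small perturbation of $z$ then preserves (21) and puts $z$ in $\operatorname{int}(K\cap L)$, off the line through $w$ and $w'$. Applying (F1) with $Tx=(x-z)/\|w-z\|$ gives the lemma.

If $\bar\theta>1$, take $K=L$, $w\notin K$ and $y=z=P_Kw$, and use (F2).

If $\bar\theta\le1$, choose a feasible triple with

$$1-\frac{2(\delta s-1/\kappa)}{d^2+s}<\bar\theta. \tag{22}$$

By increasing $d$ slightly and then decreasing $\delta$ slightly, we may assume $\delta<1$. Next, increase $s$ until the second inequality in (6) is an equality. This happens at some $s<1$. It preserves the first inequality in (6) and does not increase the left side of (22). Note that (22) and $\bar\theta\le1$ imply $\delta s>1/\kappa$.

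Put $v=(0,1)$, $u=(\sqrt s,-\sqrt{1-s})$, $u'=(\sqrt s,0)$ and $z=0$. Define
$$K=\{x:\langle v,x\rangle\le0\},\qquad L=\{x:\langle u,x\rangle\le0\},$$
$$\bar x=\frac{u'}{\kappa s},\qquad w=\bar x+dv+(1-\delta)u',\qquad y=\bar x-\delta u'.$$
Then $\langle v,w\rangle=d>0$, $\langle u,w\rangle=(1-\delta)/\kappa>0$ and $\langle u,\bar x\rangle=1/\kappa$. The first trial step $\gamma$ gives the point $P_K(w-(1-\delta)u)=\bar x$. It is accepted, because (8) is then the first inequality in (6). Step 4 returns $P_K(w-u)=y$.

Since $\langle v,y\rangle=0$, $\langle u,y\rangle=1/\kappa-\delta s<0$ and $\bar\theta>0$, we have $w'\in\operatorname{int}(K\cap L)$. Finally, by (22),
$$\frac{\|w'\|^2-\|w\|^2}{1+\bar\theta}=(\bar\theta-1)\|w-y\|^2-2\langle w-y,y\rangle=(\bar\theta-1)(d^2+s)+2(\delta s-1/\kappa)>0.$$
This proves (21). □

**Theorem 3.8** *Fix $\gamma,\kappa>0$ and $l,\mu\in(0,1)$. Let $\{\theta_n\}$ be a prescribed nonnegative sequence with*
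$$\limsup_n\theta_{2n+1}>\Theta(\mu,\kappa).$$
*Then, for $A=\sqrt{\kappa/\gamma}\,I$ on $\mathbb R^2$, there are convex functions $c,q:\mathbb R^2\to\mathbb R$ with $c(0)<0$ and $q(0)<0$, and starting points $x_0=x_1$, such that Algorithm 1 gives $\|x_{2n}\|\to\infty$. The functions $c$ and $q$ are differentiable at $w_n$ and $Aw_n$, respectively, so no choice of subgradients is involved.*

*Proof* Let $\bar\theta=\limsup_n\theta_{2n+1}\in(\Theta,\infty]$. Choose even indices $2\le n_1<n_2<\cdots$ such that $\vartheta_j:=\theta_{n_j+1}\to\bar\theta$. The orbit will make an expanding jump at step $n_j$ and will move along a short segment between consecutive jumps.

If $\bar\theta<\infty$, take $e_0,e_1,R,K,L,y$ from Lemma 3.7. If $\bar\theta=\infty$, take $R=2$ and unit vectors with $\langle e_0,e_1\rangle=-1/2$.

*Step 1: the segments.* Let $U$ be the linear reflection that exchanges $e_0$ and $e_1$. Let $e_0'$ be the unit vector orthogonal to $e_0$ with $\langle e_0',e_1\rangle<0$. For $j\in\mathbb Z$, put $e_j=U^je_0$ and $e_j'=U^je_0'$. For $j\ge1$, define
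$$a_j=R^je_j+R^{j/2}e_j',\qquad\nu_j=e_j'-\tfrac12R^{-j/2}e_j,\qquad b_j=a_j+\nu_j.$$
Then $\langle\nu_j,a_j\rangle=\frac12R^{j/2}$. If $i\ne j$ have the same parity,
$$\langle\nu_j,a_i-a_j\rangle=-\tfrac12R^{j/2}\big(R^{(i-j)/2}-1\big)^2\le-\tfrac12R^{j/2}(1-R^{-1})^2.$$
For indices of opposite parity, $R^{-i}\langle\nu_j,a_i\rangle\to\langle e_0',e_1\rangle<0$ as $\min\{i,j\}\to\infty$. So in this case $\langle\nu_j,a_i-a_j\rangle\le-\frac12R^{j/2}$ once both indices are large. Since the $\nu_j$ are bounded, there is $J$ such that

$$\langle\nu_j,x-a_j\rangle<0\qquad\text{for all }x\in[a_i,b_i]\text{ and all distinct } i,j\ge J. \tag{23}$$

*Step 2: the jumps.* We claim that, after increasing $J$, the following holds. For each $j\ge J$ there is a pair $(K_j,L_j)$ that moves $a_j$ to a point $y_j$ with

$$y_j+\vartheta_j(y_j-a_j)=b_{j+1}. \tag{24}$$

Moreover, $K_j=\{k_j\le0\}$ for affine functions $k_j$ such that, for $i,j\ge J$,

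$$k_j(0)<0,\qquad k_j(a_i)<k_i(a_i)\ \ (i\ne j),\qquad k_j\to-\infty\text{ uniformly on bounded sets}. \tag{25}$$

Likewise, $L_j=\{\tilde k_j\le0\}$ for affine functions $\tilde k_j$ that satisfy (25).

Suppose first that $\bar\theta<\infty$. Let $T_j$ be the similarity with the same orientation as $U^j$ that sends $e_0$ to $a_j$ and $y+\vartheta_j(y-e_0)$ to $b_{j+1}$. Put $K_j=T_jK$, $L_j=T_jL$ and $y_j=T_jy$. By (F1), this pair moves $a_j$ to $y_j$, and (24) holds.

The similarity $G_j=R^{-j}U^jT_j$ preserves orientation. It sends $e_0$ to a point tending to $e_0$, and it sends a point tending to $Re_1$ to a point tending to $Re_1$. Hence $G_j$ and $G_j^{-1}$ tend to the identity as affine maps. We have $T_j^{-1}x=G_j^{-1}(R^{-j}U^jx)$, so $T_j^{-1}\to0$ uniformly on bounded sets. With $m=i-j$, we also have $R^{-j}U^ja_i=R^m(e_m+R^{-i/2}e_m')$. Therefore

$$\sup_{i,j\ge J}\frac{\|T_j^{-1}a_i-R^{i-j}e_{i-j}\|}{1+R^{i-j}}\to0\qquad\text{as }J\to\infty. \tag{26}$$

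Write $K=\{k\le0\}$ with $k$ affine and $k(e_0)=1$. Then $k(0)=1-\beta$ for some $\beta>1$. Since $k$ is negative at $0$ and at $Re_1$, we have $k(e_1)<0<k(e_0)$. It follows that
$$k(R^me_m)\le k(R^me_0)=1+\beta(R^m-1)\qquad\forall m\in\mathbb Z.$$
Furthermore,
$$\inf_{m\in\mathbb Z\setminus\{0\}}\frac{R^{m\beta}-1-\beta(R^m-1)}{1+R^m}>0.$$
Indeed, each quotient is positive by strict convexity of $t\mapsto t^\beta$, and the quotients tend to $\beta-1$ as $m\to-\infty$ and to $+\infty$ as $m\to+\infty$. By (26), for large $J$,
$$k(T_j^{-1}a_i)<R^{(i-j)\beta}\qquad\text{for all distinct }i,j\ge J.$$
Put $k_j=R^{j\beta}\,k\circ T_j^{-1}$. Then $k_j(a_i)<R^{i\beta}=k_i(a_i)$ for $i\ne j$. The other two properties in (25) hold for large $J$, because $k(0)<0$ and $T_j^{-1}\to0$. The same argument applied to $L$ gives $\tilde k_j$.

Suppose next that $\bar\theta=\infty$. Define $y_j$ by (24), and put
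$$K_j=L_j=\{x:\langle a_j-b_{j+1},x-y_j\rangle\le0\}.$$
By (F2), this pair moves $a_j$ to $y_j$. Since $\vartheta_j\to\infty$,
$$2^{-j}\,\frac{\langle a_j-b_{j+1},y_j\rangle}{\|a_j-b_{j+1}\|}\to\frac{\langle e_0-2e_1,e_0\rangle}{\|e_0-2e_1\|}=\frac2{\sqrt7}>\frac23.$$
So, for large $j$, the interior of $K_j$ contains the ball of radius $\frac23\,2^j$ about $0$, and hence all $a_i$ with $i<j$. Choose defining functions $k_J,k_{J+1},\dots$ in turn, scaling $k_i$ so that $\|\nabla k_i\|\ge1$ and $k_i(a_i)>k_j(a_i)$ for $J\le j<i$. For $j>i$ we have $k_j(a_i)<0<k_i(a_i)$. Thus (25) holds, and we take $\tilde k_j=k_j$. This proves the claim.

*Step 3: the steps between the jumps.* Discard the indices $n_j$ with $j<J$, and set $n_{J-1}=0$. For $j\ge J$, the block $B_j=\{n:n_{j-1}<n\le n_j\}$ has at least two elements. Let $\hat w_n$, $n\in B_j$, be equally spaced points that start at $b_j$ and end at $a_j$.

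Put $\lambda_n=1+\theta_{n+1}$ for even $n$ and $\lambda_n=1$ for odd $n$. In Algorithm 1 we always have

$$w_{n+1}=w_n+\lambda_n(x_{n+1}-w_n). \tag{27}$$

For $n\in B_j$ with $n<n_j$, define
$$\hat y_n=\hat w_n+\frac{\hat w_{n+1}-\hat w_n}{\lambda_n},\qquad\psi_n(x)=M_n\langle\nu_j,x-\hat y_n\rangle,$$
with weights $M_n\ge1$ still to be chosen. Then $\psi_n(\hat w_n)>0$, and $\hat y_n$ is the projection of $\hat w_n$ onto $\{\psi_n\le0\}$. Since $\lambda_n\ge1$, the function $\psi_n$ is nonpositive at the later points of its block, and
$$\psi_n(x)\le M_n\langle\nu_j,x-a_j\rangle=M_n\big(\langle\nu_j,x\rangle-\tfrac12R^{j/2}\big).$$
This bound and (23) show that $\psi_n$ is negative at $0$ and at all points of the other blocks. The bound also shows that $\psi_n\to-\infty$ uniformly on bounded sets.

Within each block, choose the weights in decreasing order of $n$. Take $M_n$ so large that $\psi_n(\hat w_n)$ exceeds $\psi_{n'}(\hat w_n)$ for $n<n'<n_j$, and exceeds $k_i(\hat w_n)$ and $\tilde k_i(\hat w_n)$ for all $i\ge J$. This is possible by (25).

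*Step 4: the functions.* Define $c$ and $q$ by
$$c(x)=\max\Big\{\sup_jk_j(x),\ \sup_n\psi_n(x)\Big\},\qquad q(Ax)=\max\Big\{\sup_j\tilde k_j(x),\ \sup_n\psi_n(x)\Big\}.$$
On each bounded set, these are maxima of finitely many affine functions. So $c$ and $q$ are finite and convex, and both are negative at $0$.

At $\hat w_{n_j}=a_j$, the only active functions are $k_j$ in $c$ and $\tilde k_j$ in $q\circ A$. At every other $\hat w_n$, the only active function in either maximum is $\psi_n$. Thus $c$ and $q\circ A$ are differentiable at each $\hat w_n$, and their linearizations there are these active functions.

Take $x_0=x_1=b_J$, so that $w_1=\hat w_1$. Suppose that $w_n=\hat w_n$. If $n=n_j$, then $C_n=K_j$ and $Q_n=AL_j$, so $x_{n+1}=y_j$. By (24), $w_{n+1}=b_{j+1}=\hat w_{n+1}$. Otherwise (F2) gives $x_{n+1}=\hat y_n$, and (27) gives $w_{n+1}=\hat w_{n+1}$. By induction, $x_{2n}=\hat w_{2n}$ for all $n\ge1$, and so $\|x_{2n}\|\to\infty$. □

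The purpose of the line search is to work without knowledge of $\|A\|$. In that setting, Theorems 3.5 and 3.8 give a complete characterization.

**Theorem 3.9** *Fix $\gamma>0$, $l,\mu\in(0,1)$ and a prescribed nonnegative sequence $\{\theta_n\}$. The following statements are equivalent.*

(i) $\limsup_n\theta_{2n+1}\le1-\mu$.

(ii) *For every SCFP satisfying (A1) and (A2), every sequence generated by Algorithm 1 converges weakly to a solution.*

(iii) *For every SCFP with $H_1=H_2=\mathbb R^2$ satisfying (A1) and Slater's condition, every sequence generated by Algorithm 1 is bounded.*

*Proof* Theorem 3.5(a) shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, Lemma 2.2(iii) provides $\kappa$ with $\Theta(\mu,\kappa)<\limsup_n\theta_{2n+1}$. Then (iii) fails by Theorem 3.8. □

## 4 Examples

Both examples are exact computations. The first shows that a constant factor well below $1$ can cause cycling on a small polyhedral problem. The second shows that $\Theta_0$ cannot be increased.

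**Example 4.1** Take $\gamma=1$ and $l=\mu=1/2$, as in the experiments of [17]. Let $\theta_n\equiv0.68$ and $A=\sqrt{17}\,I$ on $\mathbb R^2$. For $x=(s,t)$, define
$$c(x)=\max\{|s|+t,\ 30(|s|-473)\},\qquad q(Ax)=\max\{|s|-4t,\ 30(|s|-473)\}.$$
Then $S=\{0\}$. Start from $x_0=x_1=(493,102)$. At $w_1=x_1$, only the second term of each maximum is active, so (F2) gives $x_2=(473,102)$.

At $w_2=x_2$, only the first terms are active. Hence $C_2=\{s+t\le0\}$ and $\nabla f_2(x)=(s-4t)_+(1,-4)$. The trial step $1$ gives
$$\bar x_2=P_{C_2}(408,362)=(23,-23).$$
It is accepted, since $17\cdot50^2\le\frac14(450^2+125^2)$. Then
$$x_3=P_{C_2}(358,562)=(-102,102),\qquad w_3=(-493,102).$$
The point $w_3$ is the mirror image of $w_1$. By symmetry, the iterates repeat the cycle
$$(473,102),\quad(-102,102),\quad(-473,102),\quad(102,102).$$
On the same problem, Theorem 3.5 and Lemma 2.2 guarantee convergence for every constant factor in $[0,9/17]$. If $\gamma$ is lowered to $1/17$, they guarantee it on all of $[0,1]$.

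**Example 4.2** Let $\theta_n\equiv\theta>\Theta_0$. Take $H_1=H_2=\mathbb R$, $c\equiv-1$ and $A=\sqrt{\bar\mu/\gamma}$. Put $\chi=\bar\mu(1-\bar\mu)$ and $R=(1+\theta)\chi-1$. By (16), $R>1$.

Suppose that $q(Aw_n)>0$, and let $p_n$ be the zero of the linearization of $q\circ A$ at $w_n$. Since $\bar\mu\le\mu$, the first trial step is accepted, and
$$x_{n+1}=w_n-\chi(w_n-p_n).$$

If $R(1-\chi)\ge1$, take $q(Ax)=|x|$ and $x_0=x_1=1$. Then $x_2\neq0$ and $x_{2n+2}=-R(1-\chi)x_{2n}$ for $n\ge1$, so the sequence does not converge.

If $R(1-\chi)<1$, then $b=R-(R-1)/\chi$ lies in $(0,1)$. Choose $M$ with $R/(R-b)<M<1/(1-b)$, and take
$$q(Ax)=\max\{|x|,\ M(|x|-b)\}.$$
Only the first term is active at $\pm1$, and only the second at $\pm R$. From $x_0=x_1=R$ we get $x_2=1$, $w_3=-R$, $x_4=-1$ and $w_5=R$, so the method cycles.

In both cases $C=\mathbb R$ and $S=\{0\}$. Together with Theorem 3.5(d), this shows that a constant factor $\theta\ge0$ gives convergence on all problems with $C=H_1$ satisfying (A1) and (A2) exactly when $\theta\le\Theta_0$.

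## 5 Final remarks

For prescribed nonnegative inertial factors, the alternated inertial relaxed CQ method converges weakly on all problems satisfying (A1) and (A2) exactly when $\limsup_n\theta_{2n+1}\le1-\mu$. For a fixed value of $\kappa=\gamma\|A\|^2$, the exact range of constant nonnegative factors is $[0,\Theta(\mu,\kappa)]$.

One borderline case remains open for fixed $\kappa$: sequences with $\limsup_n\theta_{2n+1}=\Theta$ and $\sum_n(\theta_{2n+1}-\Theta)_+=\infty$. Also, our results identify the factors that guarantee convergence, but not the factor that is fastest on a given problem.
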